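\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Pm}{\mathrm{P}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Tsvd}{\mathrm{T}_{\mathsf{SVD}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bipartite Correlation Clustering --\\ Maximizing Agreements with One Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Bipartite Correlation Clustering} (BCC) asks for a partition of a signed complete bipartite graph that agrees with as many edge signs as possible. Asteris, Kyrillidis, Papailiopoulos and Dimakis proved that this objective has an Efficient PTAS, with or without a bound $k$ on the number of clusters.

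We give a short proof of their result from one elementary inequality: maximizing against a sample average, in place of the mean, costs little in expectation. Two applications yield a randomized algorithm that needs no spectral decomposition, no $\epsilon$-net and no tail bound. A single application in the basis of singular vectors yields a deterministic algorithm. Both meet the original approximation guarantee, cluster bound and running time.
\end{abstract}

\section{Introduction}

In Correlation Clustering~\cite{BBC}, each edge of a graph carries a sign: `$+$' asks that its endpoints share a cluster, and `$-$' asks that they be separated. An edge whose request is met is an \emph{agreement}. Bipartite Correlation Clustering (BCC)~\cite{Amit} is the case of a complete bipartite graph $G=(U,V,E)$, and $k$-BCC allows at most $k$ clusters. Throughout, $m=|U|$ and $n=|V|$.

Asteris, Kyrillidis, Papailiopoulos and Dimakis~\cite[Thms.~1 and~2]{AKPD} showed that, for every $\delta\in(0,1)$, a $(1-\delta)$-fraction of the maximum number of agreements in $k$-BCC can be attained in time
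\begin{equation}\label{eq:old}
2^{O(k\delta^{-2}\log(\sqrt{k}/\delta))}\,(\delta^{-2}+k)\,(m+n)+\Tsvd .
\end{equation}
Here $\Tsvd$ is the cost of a truncated singular value decomposition (SVD) of the bi-adjacency matrix at rank $O(\delta^{-2})$. For BCC they obtained the same factor, using at most $8/\delta$ clusters, in time $2^{O(\delta^{-3}\log\delta^{-3})}\delta^{-2}(m+n)+\Tsvd$. Their proof develops a general solver for low-rank bilinear programs based on an $\epsilon$-net, transfers its guarantee to the full-rank matrix, and bounds the number of clusters by dissolving the small ones.

\paragraph{Our contributions}
We reprove both theorems from a single variance computation (Lemma~\ref{lem:sample}).
\begin{enumerate}
\item \emph{$k$-BCC by sampling.} We obtain a randomized algorithm with running time $k^{O(\delta^{-2})}(m+n)+O(mn)$. Its analysis consists of two substitutions into the lemma and uses no low-rank approximation.
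\item \emph{$k$-BCC without randomness.} Table~1 of~\cite{AKPD} lists its algorithms as randomized, but the theorems there allow no probability of failure. To prove them exactly as stated, we also give a deterministic algorithm with running time $2^{O(k\delta^{-2})}(m+n)+\Tsvd$. It keeps the truncated SVD and the enumeration loop of~\cite{AKPD}. The $\epsilon$-net and its analysis are replaced by one substitution into the lemma.
\item \emph{BCC.} Either algorithm yields an Efficient PTAS that uses at most $3/\delta$ clusters.
\end{enumerate}
Both running times are within~\eqref{eq:old}, since computing the SVD requires reading the $mn$ entries of the input. The two analyses are independent of each other, and neither invokes a result from the papers discussed below.

\subsection{Related work}

Trying all labelings of a small sample is a classical method for dense instances~\cite{AKK,dlV,GGR}. So is the use of a second sample to choose among the resulting candidates~\cite{GGR,MS}. On a general graph, the vertices being labeled interact with one another. This is handled by a sequence of hybrid solutions and Chernoff bounds in~\cite{GGR,GG}, and by martingales in~\cite{MS,Yar}. The last two papers already achieve a $k^{O(\delta^{-2})}$ dependence for additive error $\delta(m+n)^2$, so our contribution in the randomized case is the proof, not the running time. Deterministic schemes for dense problems follow from weak regularity, whose fast versions rely on expanders~\cite{FLZ,IV}.

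The closest precedent for our randomized algorithm is the one of Aaronson, Impagliazzo and Moshkovitz for free games~\cite{AIM}. It labels a sample from one side in every possible way and takes two best responses, and we follow this pattern. Their sample size grows logarithmically with the instance, which here gives a PTAS but not an efficient one. In BCC a labeled vertex votes on only one cluster, so its vote has a Euclidean norm independent of $k$. A second moment therefore suffices, and the size of the labeled sample depends on $\delta$ alone.

The variance computation is Maurey's empirical method~\cite{Pisier}, which Barman~\cite{Barman} applied to bilinear programs. Its use with signed rank-one matrices in Sec.~\ref{sec:det} follows the covering arguments of Zhang~\cite{Zhang} and of Bartlett, Foster and Telgarsky~\cite[Lemma~3.2]{BFT}. The random merging in Sec.~\ref{sec:bcc} is folklore; see~\cite[Lemma~9.1]{BDV}. The observations in Sec.~\ref{sec:bilinear} come from~\cite{AKPD}, and we include their proofs.

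\section{$k$-BCC in Bilinear Form}\label{sec:bilinear}

Let $B\in\{\pm1\}^{m\times n}$ be the matrix of edge signs, with columns $b_v$ for $v\in V$, and let $E^+$ and $E^-$ be the sets of edges of each sign. We write $\ip{L}{M}=\mathrm{Tr}(L^\top M)$, and $e_a$ for a standard basis vector. The maximum number of agreements with at most $k$ clusters is $\OPT_k$. We assume $k\ge2$, as there is only one clustering for $k=1$. Running times count arithmetic operations.

An \emph{assignment matrix} is a $0/1$ matrix with exactly one $1$ in each row. A clustering into at most $k$ clusters is given by two assignment matrices, $X$ of size $m\times k$ and $Y$ of size $n\times k$. The quantity $\ip{X}{BY}$ is the number of `$+$' edges inside clusters minus the number of `$-$' edges inside clusters. Hence the clustering has
\begin{equation}\label{eq:agree}
\ip{X}{BY}+|E^-|
\end{equation}
agreements.

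For a real matrix $M$, let $h(M)$ be the sum of its row maxima, and let $\Pm(M)$ be the assignment matrix marking the first maximum of each row. Row by row, $\Pm(M)$ maximizes $\ip{\cdot}{M}$ over assignment matrices, and the maximum is $h(M)$. Scaling $M$ by a positive number does not change $\Pm(M)$. In particular, the best completion of a given $X$ is $Y=\Pm(B^\top X)$, and its value is
\begin{equation}\label{eq:val}
\val(X):=\max_Y\,\ip{X}{BY}=\sum_{v\in V}h(b_v^\top X).
\end{equation}
Each summand lies in $[-m,m]$ and can be computed in time $O(m+k)$.

\begin{fact}\label{fact}
$\OPT_k\ge mn/2$.
\end{fact}
\begin{proof}
The clusterings $\{U\cup V\}$ and $\{U,V\}$ have $|E^+|$ and $|E^-|$ agreements, respectively, and these numbers add up to $mn$.
\end{proof}

\section{Sampling Framework}

Suppose that we would like to compute $\Pm(M)$, but have access only to unbiased estimates of $M$. Applying $\Pm$ to their average incurs a loss that does not depend on the number of columns.

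\begin{lemma}\label{lem:sample}
Let $Z$ be a random matrix with $p$ rows, mean $M$, and $\|Z\|_\F\le R$. If $\bar Z$ is the average of $s$ independent copies of $Z$, then
\[
\E\,\ip{\Pm(\bar Z)}{M}\ \ge\ h(M)-R\sqrt{2p/s}.
\]
\end{lemma}
\begin{proof}
The matrix $D=\Pm(M)-\Pm(\bar Z)$ satisfies $\ip{D}{\bar Z}\le0$ and $\|D\|_\F^2\le 2p$. Therefore
\[
h(M)-\ip{\Pm(\bar Z)}{M}=\ip{D}{M}\le\ip{D}{M-\bar Z}\le\sqrt{2p}\,\|M-\bar Z\|_\F .
\]
By independence, $\E\|M-\bar Z\|_\F^2=(\E\|Z\|_\F^2-\|M\|_\F^2)/s\le R^2/s$, so $\E\|M-\bar Z\|_\F\le R/\sqrt s$.
\end{proof}

\section{Our $k$-BCC Algorithms}

Both algorithms list candidates for $X$, select one, and complete it to a clustering. Alg.~\ref{alg:rand} builds its candidates from sampled columns of $B$, and Alg.~\ref{alg:det} builds them from singular vectors. We write $\|C\|_1$ for the sum of the absolute values of the entries of $C$.

\begin{algorithm}[ht]
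\caption{$k$-BCC by sampling}\label{alg:rand}
\begin{algorithmic}[1]
\STATE Set $s=\lceil128/\delta^2\rceil$ and $t=sk^s$.
\STATE Draw $v_1,\dots,v_s,w_1,\dots,w_t$ independently and uniformly from $V$.
\STATE For each $\ell\in\{1,\dots,k\}^s$, compute $X_\ell=\Pm\bigl(\sum_{j=1}^s b_{v_j}e_{\ell_j}^\top\bigr)$.
\STATE Let $X$ be the first $X_\ell$ that maximizes $\sum_{j=1}^t h(b_{w_j}^\top X_\ell)$.
\STATE Return $X$ and $Y=\Pm(B^\top X)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$k$-BCC without randomness}\label{alg:det}
\begin{algorithmic}[1]
\STATE Set $r=\min\{m,n,\lceil36/\delta^2\rceil\}$ and $s=\lceil72k/\delta^2\rceil$.
\STATE Compute the rank-$r$ truncated SVD $A=\Phi\Sigma\Psi^\top$ of $B$.
\STATE For each $C\in\mathbb{Z}^{r\times k}$ with $\|C\|_1\le s$, compute $X=\Pm(\Phi C)$ and $Y=\Pm(A^\top X)$.
\STATE Return the pair with the largest $\ip{X}{AY}$.
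\end{algorithmic}
\end{algorithm}

\begin{theorem}[$k$-BCC]\label{thm:k}
For every instance of $k$-BCC and every $\delta\in(0,1)$, a clustering with at most $k$ clusters and at least $(1-\delta)\OPT_k$ agreements is returned
\begin{enumerate}
\item[(a)] by Alg.~\ref{alg:rand}, with probability at least $1/2$, in time $k^{O(\delta^{-2})}(m+n)+O(mn)$;
\item[(b)] by Alg.~\ref{alg:det}, always, in time $2^{O(k\delta^{-2})}(m+n)+\Tsvd$.
\end{enumerate}
\end{theorem}

Agreements can be counted in time $O(mn)$, so in part~(a) one may keep the best of $q$ runs to reduce the failure probability to $2^{-q}$. For both proofs, fix an optimal pair $(X_\star,Y_\star)$.

\subsection{Proof of Theorem~\ref{thm:k}(a)}

\emph{Some candidate is good.} Let $y(v)$ be the cluster of $v$ in $Y_\star$. For uniform $v\in V$, the $m\times k$ matrix $Z=n\,b_ve_{y(v)}^\top$ has mean $BY_\star$ and norm $n\sqrt m$. Let $\bar Z$ be its average over $v_1,\dots,v_s$. Then $\Pm(\bar Z)$ is the candidate $X_\ell$ with $\ell_j=y(v_j)$. By~\eqref{eq:val} and Lemma~\ref{lem:sample},
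\[
\E\max_\ell\val(X_\ell)\ \ge\ \E\,\ip{\Pm(\bar Z)}{BY_\star}\ \ge\ \ip{X_\star}{BY_\star}-mn\sqrt{2/s}.
\]

\emph{A good candidate is selected.} Condition on $v_1,\dots,v_s$. For uniform $w\in V$, consider the single row $Z'$ whose $k^s$ entries are $n\,h(b_w^\top X_\ell)$. By~\eqref{eq:val}, its mean has entries $\val(X_\ell)$, and its norm is at most $mn\,k^{s/2}$. Line~4 applies $\Pm$ to the average of $t=sk^s$ independent copies of $Z'$. Lemma~\ref{lem:sample} with $p=1$ gives
\[
\E\bigl[\val(X)\mid v_1,\dots,v_s\bigr]\ \ge\ \max_\ell\val(X_\ell)-mn\sqrt{2/s}.
\]

By~\eqref{eq:agree} and Fact~\ref{fact}, the output falls short of $\OPT_k$ by at most $2mn\sqrt{2/s}\le\delta mn/4\le\delta\OPT_k/2$ in expectation. The shortfall is nonnegative, so by Markov's inequality it exceeds $\delta\OPT_k$ with probability at most $1/2$.

Each of the $k^s$ candidates takes time $O(m(s+k))$ to compute and $O(t(m+k))$ to score. Line~5 takes time $O(n(m+k))$. \qed

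\subsection{Proof of Theorem~\ref{thm:k}(b)}\label{sec:det}

We choose a random matrix with so few values that every possible sample can be tried. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $B$, so that $\sum_i\sigma_i^2=mn$. We have $AY_\star=\Phi C_\star$ with $C_\star=\Sigma\Psi^\top Y_\star$. Since $\|\Psi^\top Y_\star\|_\F\le\|Y_\star\|_\F=\sqrt n$, the Cauchy--Schwarz inequality gives
\[
\|C_\star\|_1=\sum_{i,a}\sigma_i\,\bigl|(\Psi^\top Y_\star)_{ia}\bigr|\le\sqrt{kmn}\cdot\sqrt n=:R.
\]
Thus $C_\star$ is a convex combination of the matrices $\pm R\,e_ie_a^\top$. In other words, $AY_\star$ is the mean of a random matrix $Z$ with values $\pm R\,\Phi e_ie_a^\top$, each of norm $R$. Any average of $s$ such values equals $(R/s)\Phi C$ for some $C$ tried in line~3. By Lemma~\ref{lem:sample}, one of the candidates $X$ therefore satisfies
\[
\ip{X}{AY_\star}\ \ge\ h(AY_\star)-mn\sqrt{2k/s}\ \ge\ \ip{X_\star}{AY_\star}-\delta mn/6 .
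\]
Replacing $Y_\star$ by $\Pm(A^\top X)$ cannot decrease the left side, so the returned pair has at least this value on $A$.

It remains to pass from $A$ to $B$. Either $A=B$, or $r\ge36/\delta^2$ and $\|B-A\|_2=\sigma_{r+1}\le\sqrt{mn/r}$. In both cases, every pair of assignment matrices satisfies
\[
|\ip{X}{(B-A)Y}|\le\|X\|_\F\,\|B-A\|_2\,\|Y\|_\F\le\delta mn/6 .
\]
Apply this to the returned pair and to $(X_\star,Y_\star)$. By~\eqref{eq:agree} and Fact~\ref{fact}, the output falls short of $\OPT_k$ by at most $3\cdot\delta mn/6\le\delta\OPT_k$.

Counting signs and absolute values separately, there are at most $2^{rk}\binom{rk+s}{s}\le2^{2rk+s}=2^{O(k\delta^{-2})}$ matrices $C$. With $A$ kept in factored form, each is processed in time $O(rk(m+n))$. \qed

\section{An Efficient PTAS for Unconstrained BCC}\label{sec:bcc}

Let $\OPT$ be the maximum number of agreements when any number of clusters is allowed. Imposing a bound on that number costs little.

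\begin{lemma}\label{lem:merge}
$\OPT_k\ge(1-1/k)\,\OPT$.
\end{lemma}

The proof is in Sec.~\ref{sec:merge}. We first derive the approximation scheme.

\begin{theorem}[PTAS for BCC]\label{thm:bcc}
For every instance of BCC and every $\delta\in(0,1)$, a clustering with at most $3/\delta$ clusters and at least $(1-\delta)\OPT$ agreements can be found
\begin{enumerate}
\item[(a)] with probability at least $1/2$, in time $2^{O(\delta^{-2}\log(2/\delta))}(m+n)+O(mn)$;
\item[(b)] deterministically, in time $2^{O(\delta^{-3})}(m+n)+\Tsvd$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:k} with $k=\lceil2/\delta\rceil\le3/\delta$ and accuracy $\delta/2$. By Lemma~\ref{lem:merge}, the resulting number of agreements is at least $(1-\delta/2)^2\,\OPT\ge(1-\delta)\OPT$.
\end{proof}

The SVD ranks in Theorems~\ref{thm:k} and~\ref{thm:bcc} are at most $\lceil36/\delta^2\rceil$ and $\lceil144/\delta^2\rceil$. The corresponding ranks in~\cite{AKPD} are $64/\delta^2-1$ and $256/\delta^2-1$, so our term $\Tsvd$ is no larger than theirs.

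\subsection{Proof of Lemma~\ref{lem:merge}}\label{sec:merge}

Give each cluster of an optimal clustering an independent uniform label from $\{1,\dots,k\}$, and merge clusters with equal labels. A `$+$' edge inside a cluster stays inside one. A `$-$' edge between two clusters stays cut with probability $1-1/k$. The expected number of agreements is thus at least $(1-1/k)\OPT$, and some labeling attains at least the expectation. \qed

\section{Conclusions}

Once one side of a bipartite graph is clustered, the other side is clustered optimally by taking row maxima. A variance bound shows that this step tolerates sampling, and the same bound shows that a good candidate can be recognized from a sample. These two facts give the guarantees of~\cite{AKPD} with a randomized algorithm. Singular vectors enter our argument only to make the guarantees deterministic, by leaving few enough samples that all of them can be tried.

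\begin{thebibliography}{99}\small

\bibitem{AIM} S.~Aaronson, R.~Impagliazzo, and D.~Moshkovitz. AM with multiple Merlins. In \emph{CCC}, 2014. arXiv:1401.6848.

\bibitem{Amit} N.~Amit. The bicluster graph editing problem. Master's thesis, Tel Aviv University, 2004.

\bibitem{AKK} S.~Arora, D.~Karger, and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. Syst. Sci.}, 58(1), 1999.

\bibitem{AKPD} M.~Asteris, A.~Kyrillidis, D.~Papailiopoulos, and A.~G. Dimakis. Bipartite correlation clustering: maximizing agreements. In \emph{AISTATS}, PMLR 51:121--129, 2016. arXiv:1603.02782.

\bibitem{BBC} N.~Bansal, A.~Blum, and S.~Chawla. Correlation clustering. \emph{Machine Learning}, 56:89--113, 2004.

\bibitem{Barman} S.~Barman. Approximating Nash equilibria and dense subgraphs via an approximate version of Carath\'eodory's theorem. arXiv:1406.2296, 2014.

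\bibitem{BFT} P.~Bartlett, D.~J. Foster, and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. In \emph{NIPS}, 2017. arXiv:1706.08498.

\bibitem{BDV} A.~Bhaskara, S.~Daruki, and S.~Venkatasubramanian. Sublinear algorithms for MAXCUT and correlation clustering. arXiv:1802.06992, 2018.

\bibitem{dlV} W.~Fernandez de la Vega. MAX-CUT has a randomized approximation scheme in dense graphs. \emph{Random Structures \& Algorithms}, 8(3), 1996.

\bibitem{FLZ} J.~Fox, L.~M. Lov\'asz, and Y.~Zhao. A fast new algorithm for weak graph regularity. arXiv:1801.05037, 2018.

\bibitem{GG} I.~Giotis and V.~Guruswami. Correlation clustering with a fixed number of clusters. \emph{Theory of Computing}, 2:249--266, 2006.

\bibitem{GGR} O.~Goldreich, S.~Goldwasser, and D.~Ron. Property testing and its connection to learning and approximation. \emph{J. ACM}, 45(4), 1998.

\bibitem{IV} T.~Ivan and A.~Vladu. A faster deterministic weak regularity lemma. arXiv:2612.09343, 2026.

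\bibitem{MS} C.~Mathieu and W.~Schudy. Yet another algorithm for dense max cut: go greedy. In \emph{SODA}, 2008.

\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{Yar} G.~Yaroslavtsev. Going for speed: sublinear algorithms for dense $r$-CSPs. arXiv:1407.7887, 2014.

\bibitem{Zhang} T.~Zhang. Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.}, 2, 2002.

\end{thebibliography}
\end{document}
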